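# Passive Joints for the PenduMAV: A Holonomic Obstruction, Sharp Tilt Bounds, and a Nonholonomic Design without Internal Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PenduMAV of Ali, Sablé, Gabellieri and Franchi hangs three of its four propellers on pendulums, and relies on a spring module to keep them vertical against the drag torque. We ask which passive joints can do this. We consider all smooth, weightless holonomic mechanisms with conservative springs that connect the base to one link. With any of them, and with all thrusts positive, the vehicle can hover without internal forces only on a set of attitudes of measure zero. We then find the least worst-case propeller tilt of such joints, at constant thrust and along a smooth, statically stable family of equilibria. The answer is exact for all belts of attitudes and for caps in an explicit range beyond the hemisphere. For disc-shaped ranges and small drag, it is governed by the Cheeger constant. Finally, an ideal nonholonomic joint with no spring removes the internal forces at every pose. The resulting six-input vehicle is locally exponentially stabilizable whenever its rotor plane is not vertical.

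## I. Introduction

A hovering multirotor aerial vehicle (MAV) wastes thrust unless all its propellers point upward. The PenduMAV [1] lets gravity do most of the pointing: three propellers swing on passive joints, and two servomotors orient the fourth. The aim is to hover at any pose with six inputs and no internal forces.

*Research Problems and Related Work.* In the planar version of the concept [2], a free pendulum hangs vertically. In space, the propeller's drag torque has a component along the first axis of a universal joint and deflects the link. Two joints are therefore considered in [1]. The bare universal joint, PJD₁, needs about 2% extra thrust in a test at 60° pitch. The joint PJD₂ adds a pulley, a belt and a spring, and is modeled by a torque law that cancels the deflection at every attitude. The exact absence of internal forces rests on this law.

This raises three questions. Can a passive mechanism produce that law, or any other with the same effect? If not, how small can the deflection be? Is there another kind of passive joint that removes it?

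*State of the Art.* It is classical that a torque following a body axis is nonconservative [3], [4]. The geometry behind this is the solid-angle theorem [5]. The design problem closest to ours is Helmholtz's explanation of Listing's law, which selects a two-parameter family of eye orientations by minimizing a mean-square twist (see [6]). That problem is purely kinematic. The duality in our small-drag result is Strang's continuous max-flow min-cut theorem [7], [8]. The constraint in Sec. IV is Suslov's, and its realization by wheels is Vagner's (see [9]). Such joints have been used in underactuated manipulators [10]. We know of no earlier bound on propeller tilt that is valid for a whole class of joint mechanisms.

**Table I. Nomenclature.** All vectors are expressed in the base frame.

| Symbol | Description |
|---|---|
| $n\in S^2$ | Upward direction, determined by the base attitude |
| $a$, $\delta$ | Propeller axis, and its tilt $\angle(a,n)$ |
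| $\tau=kf$ | Drag torque at thrust $f$ |
| $w=mg_rc$ | Link weight times pendulum length |
| $\kappa=\tau/w=\tan\gamma$ | Drag ratio |
| $\alpha$ | Twist one-form of a joint |
| $\sigma$ | Area form of $S^2$ |

*Contributions.* For the joints defined in Sec. II we prove the following.

1. **Obstruction.** One holonomic passive joint is enough to rule out hovering without internal forces at almost every attitude (Theorem 1). In particular, PJD₂ cannot be built from gears, belts and springs.
2. **Sharp bounds.** At constant thrust, and for smooth statically stable equilibria, we find the least possible tilt on belts and on large caps, together with joints that attain it (Theorem 2). For disc-shaped ranges we find it to first order in $\kappa$ (Theorem 3).
3. **Remedy.** The Suslov joint is the only freely pointing ball joint that keeps the link vertical independently of thrust (Proposition 1). It gives equilibria without internal forces at all poses and stable zero dynamics. It allows local exponential stabilization when the rotor plane is not vertical (Theorem 4).

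The longer proofs are in the Appendix.

## II. Passive Joints and Static Model

### A. The Vehicle

We use the model of [1], which neglects rotor gyroscopic effects and collisions between parts. Link $j\in\{1,\dots,4\}$ turns about a point $r_j$ fixed in the base. Its propeller applies a force $f_ja_j$ through $r_j$ and a torque $k_jf_ja_j$, with $k_j\ne0$.

Links 1, 2 and 3 are passive, with centers of mass at $r_j-c_ja_j$, $c_j>0$. Link 4 is a point mass at $r_4$. It is oriented by a rate-controlled universal joint with first axis $e_s$.

The origin is the center of mass obtained by moving each link mass to its $r_j$. The total weight is $W$. We assume:

- **(A1)** The four vectors $(1,k_j,r_j)\in\mathbb R^5$ are linearly independent.
- **(A2)** There are $\bar f_j>0$ with $\sum_j\bar f_j(1,k_j,r_j)=(W,0,0)$.

Define
$$\Pi=\Big\{\sum\xi_jr_j:\ \sum\xi_j=\sum k_j\xi_j=0\Big\}.$$
The square layout of [1], with alternating spin directions, satisfies both assumptions. There $\bar f_j=g_r(m_b/4+m_j)$, where $m_b$ is the base mass. The set $\Pi$ is then parallel to the rotor plane and contains $e_s$.

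Throughout, a vehicle equilibrium has all $f_j>0$. The vertical force balance gives
$$\sum f_j-W=\sum f_j(1-\cos\delta_j).\tag{1}$$
As in [1], there are *no internal forces* when this quantity is zero, that is, when every $a_j=n$. In that case gravity has no moment about the origin, and the balance of the whole vehicle reads
$$\sum f_j=W,\qquad \sum k_jf_j=0,\qquad \Big(\sum f_jr_j\Big)\times n=0.\tag{2}$$

### B. Passive Joints

We now consider one passive link and drop its index.

**Definition 1.** A *holonomic passive joint* consists of a finite-dimensional manifold $Q$, a map $R:Q\to SO(3)$ giving the link orientation relative to the base, and an elastic energy $U:Q\to\mathbb R$. All three are $C^\infty$.

The definition allows any number of internal degrees of freedom, gears, belts, cams and nonlinear springs. The mechanism has no weight of its own and is not coupled to other links. Friction is viscous, so it does not affect equilibria.

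Write $R=(b_1\ b_2\ a)$. The *twist form* is $\alpha=b_2\cdot db_1$. On a motion with relative angular velocity $\omega$, its value is $a\cdot\omega$.

Two examples will be needed. Let $z=a\cdot e$ and $\psi$ be the height and azimuth of $a$ about a base axis $e$.

- The *universal joint* with first axis $e$ and angles $q_1,q_2$ has $\psi=q_1$, $z=\sin q_2$ and $\alpha=z\,d\psi$.
- The *constant-velocity joint* carries $e$ to $a\neq-e$ by a rotation about $e\times a$. It has $\alpha=(z-1)\,d\psi$.

### C. Equations of Equilibrium

The thrust has no moment about the pivot. By virtual work, the link is in equilibrium at $q\in Q$ if and only if the covector
$$F(q,n)=w\,n\cdot da+\tau\alpha-dU\tag{3}$$
vanishes.

**Lemma 1.**

1. For every holonomic joint, $d\alpha=-a^*\sigma$.
2. The set $\Pi$ is a plane. The homogeneous version of the linear system (2) has a nonzero solution if and only if $n\in\Pi$.

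*Proof.* See Appendix A. Statement 1 is the solid-angle theorem [5] in differential form.

## III. Attainable Equilibria and Internal Forces with Holonomic Joints

### A. The Drag Torque Cannot Be Canceled

**Theorem 1 (Holonomic obstruction).**

1. Fix a holonomic passive joint and a drag torque $\tau\ne0$. The directions $n$ for which the link has an equilibrium with $a=n$ form a set of measure zero in $S^2$.
2. Suppose a vehicle satisfies (A1) and (A2), and at least one of its passive joints is holonomic. Then the attitudes at which it has an equilibrium without internal forces form a set of measure zero in $SO(3)$.

*Proof.* See Appendix B.

Neither stability nor continuity of the equilibria is assumed. In Statement 2, the thrusts may be chosen freely at each attitude.

**Remark 1.** The module of PJD₂ is assigned the generalized force $-\tau\sin q_2\,dq_1$. Around the rectangle $[0,\Delta_1]\times[0,\Delta_2]$ in joint space, it does work $\pm\tau\Delta_1\sin\Delta_2$, depending on the direction of travel. Any device with this law therefore needs an energy source, so PJD₂ should be read as a model of an actively compensated joint. Theorem 1 shows that changing the linkage or the springs does not help.

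### B. Least Tilt over a Range of Attitudes

Fix $\tau$. A mirror image of the joint reverses the sign of $\alpha$, so we take $\kappa=\tan\gamma$ with $0<\gamma<\pi/2$.

**Definition 2.** A *range* is a compact domain $\Omega\subset S^2$ with smooth boundary. A *branch* over $\Omega$ is a smooth map $q:\Omega\to Q$ with $F(q(n),n)=0$. The branch is *statically stable* if, at each of its points, the stiffness $K_{il}=-\partial F_i/\partial q^l$ satisfies $Y^TKY\geq0$ for all $Y$. The *least tilt* is
$$\delta^*(\Omega,\kappa)=\inf\ \max_{n\in\Omega}\angle\big(a(q(n)),n\big),$$
where the infimum is over all holonomic passive joints and all their statically stable branches over $\Omega$.

The stability condition does not depend on coordinates, because $F$ vanishes on the branch. Smoothness means that the link follows the base without snapping. By (1), a tilt $\delta$ wastes the fraction $1-\cos\delta$ of that propeller's thrust.

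**Theorem 2 (Exact least tilt).**

1. For the belt $\Omega=\{|n\cdot e|\le\sin\Lambda\}$, with $0<\Lambda<\pi/2$,
$$\tan\delta^*=\sin\gamma\,\tan\Lambda.\tag{4}$$
2. For the cap $\Omega=\{n\cdot e\ge\cos\Theta\}$, with $\pi/2<\Theta<\pi$,
$$\tan\frac{\delta^*}{2}=\tan\frac\gamma2\,\tan\frac\Theta2,\tag{5}$$
provided that the angle given by (5) is at most $\Theta-\pi/2$.
3. Both values are attained with positive definite stiffness. For the belt, a universal joint with one nonlinear spring on its *second* axis is optimal. For the cap, a constant-velocity joint with an axisymmetric spring is optimal.

*Proof.* See Appendix D. The springs are given in (12).

Thus no additional mechanical complexity improves on two degrees of freedom and one spring. Moreover, however small the drag is, the least tilt tends to $90^\circ$ as the belt fills the sphere.

For a general range, define the Cheeger constant
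$$h(\Omega)=\inf_D\frac{|\partial D|}{|D|},$$
where $D\subset\Omega$ runs over compact domains with smooth boundary. Let $D_\delta$ be the set of points of $D$ at distance more than $\delta$ from $\partial D$.

**Theorem 3 (General ranges).**

1. If a statically stable branch over $\Omega$ has maximal tilt $\delta<\pi/2$, then $|\partial D|\sin\delta\ge\kappa\,|D_\delta|$ for every such $D$.
2. If $\Omega$ is diffeomorphic to a closed disc, then
$$\lim_{\kappa\to0^+}\frac{\delta^*(\Omega,\kappa)}{\kappa}=\frac1{h(\Omega)}.$$

*Proof.* See Appendix E.

**Remark 2.** Theorems 2 and 3 rate one joint at a constant thrust, which is also how the spring of [1] is tuned. This hypothesis matters. A universal joint with $U=\tau_0q_1$ has $a=n$ wherever the thrust is scheduled so that $\tau\sin q_2=\tau_0$. In Statement 2 of Theorem 1, the balance (2) excludes such schedules.

## IV. A Nonholonomic Joint and Stabilization of Its Equilibria

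We now allow ideal rolling constraints, which confine the joint velocity to a subspace $\mathcal D_q\subset T_qQ$. Equilibrium then requires only that $F$ vanish on $\mathcal D_q$.

**Definition 3.** The *Suslov joint* has $Q=SO(3)$, $U=0$ and $\mathcal D=\ker\alpha$. Its link can swing in every direction but has no relative angular velocity about the propeller axis.

In Vagner's realization, a ball of radius $\varrho$ is fixed to the base and sits in a socket on the link. A sharp wheel on the link, with axle along $b_2$, touches the ball at $\varrho b_1$. The absence of side slip means
$$0=(\omega\times\varrho b_1)\cdot b_2=\varrho\,a\cdot\omega .$$
The side force on the wheel carries the drag torque and does no work.

**Proposition 1 (Necessity of the constraint).** Suppose a configuration $q$ is an equilibrium for $n=a(q)$ at two different thrusts. Then $\mathcal D_q\subset\ker\alpha$. If also $Q=SO(3)$ and $\dim\mathcal D_q\ge2$, then $\mathcal D_q=\ker\alpha$.

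*Proof.* When $n=a$ we have $n\cdot da=0$. Hence $\tau\alpha=dU$ on $\mathcal D_q$ for two values of $\tau$, and subtraction gives the first claim. On $SO(3)$ the kernel of $\alpha$ has dimension two. ∎

**Theorem 4 (PenduMAV with Suslov joints).** Assume (A1) and (A2). Let links 1, 2 and 3 be axisymmetric and mounted on Suslov joints, with viscous torques $-\nu_j\omega_j$, $\nu_j>0$. Then:

1. Every pose in $SE(3)$ has an equilibrium without internal forces, given by $a_j=n$ and $f=\bar f$.
2. While the base is at rest, and whatever the thrusts are, each passive link obeys
$$I\,a\times\ddot a+\nu\,a\times\dot a=w\,a\times n,\tag{6}$$
where $I$ is its transverse inertia about the pivot. For these zero dynamics, the rest point $a=n$ is locally exponentially stable and attracts almost every initial state.
3. Let $n\ne\pm e_s$, and leave out of the state the angles of the passive links about their own axes. The equilibrium of Statement 1 is locally exponentially stabilizable by smooth static state feedback if and only if $n\notin\Pi$.

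*Proof.* See Appendix F.

For the layout of [1], Statement 3 gives stabilization at every pose whose rotor plane is not vertical. The exception comes from the loss of rank in (2). A corresponding singularity already occurs in the planar design [2].

## V. Numerical Results

The parameters of [1] are $m_b=1$ kg, $m_j=0.479$ kg, $c=0.16$ m and $k=0.01$ m. At the nominal thrust they give $\kappa\approx0.0951$. The proviso in (5) then holds for $97^\circ\le\Theta\le173^\circ$. Table II evaluates (4) and (5).

**Table II. Best possible worst case for a holonomic passive joint at nominal thrust.**

| Range | Least tilt $\delta^*$ | Wasted thrust $1-\cos\delta^*$ |
|---|---|---|
| Belt, $\Lambda=60^\circ$ | 9.3° | 1.3% |
| Belt, $\Lambda=80^\circ$ | 28.2° | 11.9% |
| Belt, $\Lambda=85^\circ$ | 47.3° | 32.1% |
| Cap, $\Theta=120^\circ$ | 9.4° | 1.3% |
| Cap, $\Theta=150^\circ$ | 20.1° | 6.1% |
| Cap, $\Theta=165^\circ$ | 39.6° | 23.0% |

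The small loss reported for PJD₁ at 60° pitch does not extend much further. Appendix D shows that, at constant thrust, this joint has no equilibrium at all when
$$|n\cdot e|>\sqrt{1+\kappa^2}-\kappa.\tag{7}$$
At nominal thrust, this happens once its first axis is inclined by more than about $65.4^\circ$ to the horizontal.

## VI. Conclusion

The work of the drag torque around a closed joint motion is proportional to a solid angle, whereas the work of a spring is zero. For this reason holonomic passive joints cannot free the PenduMAV of internal forces, and their least tilt obeys an isoperimetric law. An ideal rolling constraint removes the internal forces with no tuning and no additional input.

We have not determined the exact least tilt for caps outside the range of Theorem 2, where Theorem 3 gives only the small-drag limit. Dry friction, moving counterweights and couplings between counter-rotating links lie outside our model. A prototype would also have to address wheel slip and the limited travel of a real socket.

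## Appendix

### A. Proof of Lemma 1

*1) Statement 1.* Expand $db_1$ and $db_2$ in the frame $(b_1,b_2,a)$. Since $b_i\cdot db_i=0$ and $a\cdot db_i=-b_i\cdot da$,
$$d\alpha=(a\cdot db_2)\wedge(a\cdot db_1)=(b_2\cdot da)\wedge(b_1\cdot da)=-a^*\sigma .$$

*2) Statement 2.* By (A2), the nonzero vector $(k_j)$ is not a multiple of $(1,1,1,1)$. So the equations $\sum\xi_j=\sum k_j\xi_j=0$ define a two-dimensional space. By (A1), the map $\xi\mapsto\sum\xi_jr_j$ is injective on it, and hence $\Pi$ is a plane. A nonzero $\xi$ in this space solves the remaining equation exactly when its image, a nonzero vector of $\Pi$, is parallel to $n$. ∎

### B. Proof of Theorem 1

*1) Statement 1.* Put $\beta=dU-\tau\alpha$, and let $Z\subset Q$ be its zero set. By (3), the directions in question form the set $a(Z)$. By Lemma 1, $d\beta=\tau\,a^*\sigma$.

We show by induction on $\dim N$ that $a(Z\cap N)$ is null for every submanifold $N\subset Q$. This is clear if $\dim N\le1$. Otherwise cover $N$ by countably many charts. In one chart, write the pullback of $\beta$ as $\sum\beta_i\,dq^i$. Every $\beta_i$ vanishes on $Z\cap N$, and there are two kinds of points in this set.

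- If some $d\beta_i\ne0$ at the point, it lies in the hypersurface $\{\beta_i=0,\ d\beta_i\neq0\}$ of $N$. The induction hypothesis applies to these hypersurfaces.
- If all $d\beta_i=0$ at the point, then $\tau\,(a|_N)^*\sigma=\sum d\beta_i\wedge dq^i=0$ there. The point is therefore critical for $a|_N:N\to S^2$. By Sard's theorem, the critical values of this smooth map form a null set.

Taking $N=Q$ proves the statement.

*2) Statement 2.* An equilibrium without internal forces has all $a_j=n$ and satisfies (2). If $n\notin\Pi$, Lemma 1 gives $f=\bar f$. The holonomic joint then carries the fixed torque $k_j\bar f_j\ne0$, so $n$ lies in the null set of Statement 1. The circle $\Pi\cap S^2$ is also null. Finally, the preimage in $SO(3)$ of a null set of directions is null. ∎

### C. Lemma 2 and Its Proof

Along a branch we regard $a$ as a map $\Omega\to S^2$, and we define its Jacobian $J$ by $a^*\sigma=J\sigma$. In a positive orthonormal basis $X_1,X_2$ of $T_nS^2$, put $M_{il}=X_i\cdot Da(X_l)$.

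**Lemma 2.** Every branch satisfies
$$d(a\cdot dn)+\kappa\,a^*\sigma=0.\tag{8}$$
For $X\in T_nS^2$ and $Y=Dq(X)$, it also satisfies
$$Y^TKY=w\,X\cdot Da(X).\tag{9}$$
Moreover, $M_{12}-M_{21}=\kappa J$ and $\det M=(n\cdot a)J$.

*Proof.* Pulling back $F=0$ to $\Omega$ gives
$$a\cdot dn-\kappa\alpha=d(n\cdot a-U/w).$$
Applying $d$ and Lemma 1 gives (8).

Differentiating $F_i(q(n),n)=0$ along $X$ gives $\sum_lK_{il}Y^l=w\,X\cdot\partial a/\partial q^i$. Multiplying by $Y^i$ and summing gives (9).

Evaluating (8) on $(X_1,X_2)$ gives $M_{21}-M_{12}+\kappa J=0$. Finally,
$$\det M=(X_1\times X_2)\cdot\big(Da(X_1)\times Da(X_2)\big)=n\cdot Ja.\qquad∎$$

### D. Proof of Theorem 2

For the belt, put $\Theta=\pi/2+\Lambda$ and $z_0=0$. For the cap, put $z_0=1$. In both cases the circle of colatitude $\Theta$ about $e$ is a boundary component, which we call the *rim*.

Let $\delta_0$ be the angle given by (4) or (5). Then $0<\delta_0\le\Theta-\pi/2$, by hypothesis for the cap and because $\sin\gamma<1$ for the belt. Define
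$$G(\delta)=\kappa\cos\Theta\cos\delta+\sqrt{1+\kappa^2}\,\sin\Theta\sin\delta .$$
Since $\cos\Theta<0$, the function $G$ is strictly increasing on $[0,\pi/2]$.

We have $G(\delta_0)=\kappa z_0$. For the belt this is (4). For the cap it follows from (5), because with $p=\tan(\delta_0/2)/\tan(\Theta/2)=\tan(\gamma/2)$,
$$\frac{\sin\Theta\sin\delta_0}{1-\cos\Theta\cos\delta_0}=\frac{2p}{1+p^2}=\sin\gamma .$$

*1) Lower bound.* Suppose a statically stable branch has maximal tilt $\delta<\delta_0$. We construct a closed one-form and show that its period cannot have the required value.

Let $\theta,\phi$ be the colatitude and azimuth of $n$. Write $n=\sin\theta\,u_1+\cos\theta\,e$ and $u_2=du_1/d\phi$, so that $(u_1,u_2,e)$ is right-handed. Away from the poles, write
$$a=\rho u_1+yu_2+ze,\qquad(\rho,z)=\sqrt{1-y^2}\,(\sin\chi,\cos\chi).$$
Since $a\cdot n=\sqrt{1-y^2}\cos(\chi-\theta)>0$, there is a unique smooth choice of $\chi$ with $|\chi-\theta|<\pi/2$.

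In a fixed frame the area form is $d\chi\wedge dy$. The rotation of the frame adds $(e\times a)\,d\phi$ to $da$, and $\sigma(e\times a,\cdot)=dz$. Hence
$$a^*\sigma=d\chi\wedge dy+d\phi\wedge dz .$$
By (8), the form
$$\lambda=a\cdot dn+\kappa(\chi\,dy-z\,d\phi)$$
is closed. Its period over a parallel,
$$P=\frac1{2\pi}\oint\big[(y\sin\theta-\kappa z)\,d\phi+\kappa\chi\,dy\big],$$
is therefore independent of $\theta$.

We estimate $P$ on the rim. There the tilt bound gives $|y|\le\sin\delta$ and
$$\frac\pi2\le\chi_0(y)\le\chi\le\frac{3\pi}2,\qquad\text{where}\quad\chi_0(y)=\Theta-\arccos\frac{\cos\delta}{\sqrt{1-y^2}} .$$
By (9), stability gives
$$\partial_\phi y+\rho=u_2\cdot\partial_\phi a\ge0 .$$
Since $\chi_0$ is a continuous function of $y$ alone, $\oint\chi_0\,dy=0$. Consequently
$$\oint\chi\,dy=\oint(\chi-\chi_0)\,\partial_\phi y\,d\phi\ \ge\ -\oint(\chi-\chi_0)\rho\,d\phi .$$
The cosine is convex on $[\pi/2,3\pi/2]$, so
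$$z+(\chi-\chi_0)\rho=\sqrt{1-y^2}\,\big[\cos\chi+(\chi-\chi_0)\sin\chi\big]\le\sqrt{1-y^2}\cos\chi_0 .$$

Let $\hat a$ be the unit vector with coordinates $(\chi_0(y),y)$. It makes the angle $\delta$ with $n$. Put $v=\kappa e-\sin\Theta\,u_2$. The last two inequalities give
$$2\pi P\ge-\oint v\cdot\hat a\,d\phi .$$
Now $v\cdot n=\kappa\cos\Theta$ and $|v\times n|=\sqrt{1+\kappa^2}\sin\Theta$, so $v\cdot\hat a\le G(\delta)$. Therefore
$$P\ge-G(\delta)>-\kappa z_0.\tag{10}$$

*Cap.* Let $\theta\to0$. The curve $\phi\mapsto(\rho,y,z)$ converges in $C^1$ to the components of the fixed vector $a(e)$ in the rotating frame. These trace, clockwise, the circle at height $z_1=a(e)\cdot e>0$. So $\oint\chi\,dy\to-2\pi(1-z_1)$, and
$$P=-\kappa z_1-\kappa(1-z_1)=-\kappa .$$
This contradicts (10).

*Belt.* Here (10) says $P>0$. Replacing $e$ by $-e$ changes $(\phi,y,z,\chi)$ into $(-\phi,-y,-z,\pi-\chi)$. This changes $\lambda$ by the exact form $-\kappa\pi\,dy$ and reverses the parallels. Applying (10) on the other boundary circle therefore gives $-P>0$, a contradiction.

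*2) Construction.* Take the universal joint for the belt and the constant-velocity joint for the cap, so that $\alpha=(z-z_0)\,d\psi$. Let $U=U(z)$ and $x=n\cdot e$. Then $F=0$ reads
$$\sqrt{(1-x^2)(1-z^2)}\,\sin(\phi-\psi)=\kappa(z_0-z),\qquad U'(z)=w\,\frac{x-z\,(n\cdot a)}{1-z^2}.\tag{11}$$

On the rim, let $a_*$ maximize $v\cdot a$ among unit vectors at angle $\delta_0$ from $n$. Its components are
$$\begin{aligned}\rho_*&=\cos\delta_0\sin\Theta-\sin\delta_0\sin\gamma\cos\Theta>0,\\ y_*&=-\sin\delta_0\cos\gamma<0,\\ z_*&=\cos\delta_0\cos\Theta+\sin\delta_0\sin\gamma\sin\Theta>\cos\Theta .\end{aligned}$$
The identity $v\cdot a_*=G(\delta_0)=\kappa z_0$ gives $\kappa(z_0-z_*)=-y_*\sin\Theta>0$. Hence the constant
$$J=\frac{z_0-z_*}{z_0-\cos\Theta}$$
lies in $(0,1)$. Set
$$z=z_0+J(x-z_0),\qquad S=\sqrt{(1-x^2)(1-z^2)-\kappa^2(z-z_0)^2}.$$

On the rim, $S=\rho_*\sin\Theta>0$. For the belt, the radicand decreases with $|x|$, so it is positive throughout $\Omega$. For the cap, it equals
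$$(1-x)^2J\big[(1+x)(1+z)-\kappa^2J\big].$$
The bracket increases with $x$, so it is positive throughout $\Omega$.

We can therefore solve the first equation of (11) with $|\phi-\psi|<\pi/2$, and then $n\cdot a=xz+S$. The second equation holds if we choose the spring
$$U'(z)=w\Big(x-\frac{zS}{1-z^2}\Big),\qquad x=z_0+\frac{z-z_0}{J},\tag{12}$$
extended smoothly beyond the interval of heights used.

For the cap, the three quantities
$$\frac{1-z^2}{1-x^2}=\frac{J(1+z)}{1+x},\qquad \sin(\phi-\psi)=\kappa\sqrt{\frac{J}{(1+x)(1+z)}},\qquad \frac{S}{1-z^2}$$
are smooth in $x$ up to $x=1$. So both the branch and the spring are smooth at the pole.

*3) Tilt of the construction.* Put $H_\pm=\cos\delta_0-xz\pm S$. We must show that $H_-\le0$. We know that $H_-=0$ on the rim, and that $H_-=\cos\delta_0-1<0$ at $x=z_0$. The product
$$H_+H_-=x^2+z^2-2xz\cos\delta_0+\kappa^2(z-z_0)^2-\sin^2\delta_0$$
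is a quadratic in $x$ with positive leading coefficient, so it has at most two zeros.

For the belt, these zeros are the two boundary values of $x$. For the cap, $H_+$ is positive on the rim and negative at $x=1$. It therefore vanishes in between, at a point where $H_-=-2S\ne0$, and this point and the rim account for both zeros. In either case $H_-$ has no zero in the interior of $\Omega$. The maximal tilt is thus $\delta_0$.

*4) Stability of the construction.* We have $a^*\sigma=d\psi\wedge dz=J\sigma$, so $J$ is the Jacobian of Lemma 2. In particular, $Dq$ is invertible. By (9), it suffices to show that the symmetric part $M_s$ of $M$ is positive definite.

Since $\cos(\Theta-\delta_0)\le0$,
$$\kappa^2J=\frac{\sin\gamma\sin\delta_0\sin\Theta}{z_0-\cos\Theta}\le\frac{\sin\delta_0\sin\Theta}{|\cos\Theta|}\le\cos\delta_0\le n\cdot a .$$
Lemma 2 then gives
$$\det M_s=J\big(n\cdot a-\kappa^2J/4\big)>0\quad\text{on }\Omega .$$
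Also $u_2\cdot Da(u_2)=S/(1-x^2)>0$ away from the pole. So $M_s$ is positive definite there, and by continuity at the pole as well. This proves all three statements. ∎

*5) The bare universal joint.* We prove the claim made in (7). At $z=\pm1$ the whole drag torque acts about the first axis and gravity has no moment about it, so there is no equilibrium.

Elsewhere, (11) with $U=0$ and $z_0=0$ gives
$$x=z\cos\delta,\qquad(\cos\delta-xz)^2+\kappa^2z^2=(1-x^2)(1-z^2).$$
With $p=\sin^2\delta+\kappa^2$, these imply $z^2=\sin^2\delta/p$. Hence
$$x^2=1+2\kappa^2-p-\frac{\kappa^2(1+\kappa^2)}{p}\le\big(\sqrt{1+\kappa^2}-\kappa\big)^2,$$
by the arithmetic–geometric mean inequality. ∎

### E. Proof of Theorem 3

*1) Statement 1.* By (9), the symmetric part of $M$ is positive semidefinite. Hence $\det M\ge0$, and Lemma 2 gives $J\ge0$.

The geodesic homotopy from the inclusion of $D$ to $a|_D$ moves each point by at most $\delta$. During it, the image of $\partial D$ never meets $D_\delta$. So $a|_D$ has degree one over every point of $D_\delta$, and $a(D)\supset D_\delta$. The area formula, (8) and Stokes' theorem give
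$$\kappa|D_\delta|\le\kappa\int_Da^*\sigma=-\oint_{\partial D}a\cdot dn\le|\partial D|\sin\delta .$$

*2) Statement 2.* Choose $e$ with $-e\notin\Omega$. By cutting off the twist form of the constant-velocity joint near $-e$, we obtain a smooth one-form $\eta_0$ on $S^2$ that equals $-\alpha$ on a neighborhood $Q$ of $\Omega$. Thus $d\eta_0=\sigma$ on $Q$. We first show, by the duality argument of [7], that
$$\ell:=\inf_{g\in C^\infty(S^2)}\ \max_\Omega|\eta_0+dg|\ \le\ \frac1{h(\Omega)}.\tag{13}$$

By the Hahn–Banach and Riesz theorems, there is a tangent vector measure $\mu$ on $\Omega$, of mass at most one, such that $\langle\mu,\eta_0\rangle=\ell$ and $\langle\mu,dg\rangle=0$ for all $g$. So $\mu$ is divergence-free on $S^2$. Since $S^2$ is simply connected, $\mu$ has a stream function $\zeta$. This is a function of total variation at most one, with
$$\langle\mu,\eta\rangle=\int\zeta\,d\eta\quad\text{for all smooth one-forms }\eta .$$
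It is constant on the connected set $S^2\setminus\Omega$, and we normalize it to vanish there.

For smooth functions $\tilde\zeta$ supported in the interior of $\Omega$, the coarea formula gives $h(\Omega)\int|\tilde\zeta|\le\int|\nabla\tilde\zeta|$. This inequality extends to $\zeta$, by pushing its support inward with a flow transverse to $\partial\Omega$ and then mollifying. Hence $\ell=\int\zeta\,\sigma\le1/h(\Omega)$, which is (13).

Now fix $\varepsilon>0$ and choose $\eta=\eta_0+dg$ with $\max_\Omega|\eta|<1/h(\Omega)+\varepsilon$. Rotate the frame of the constant-velocity joint about $a$ by the angle $-g(a)$, and take $U=0$. The new joint has $\alpha=-\eta$ on $Q$. By (3), it is in equilibrium when
$$n=\sqrt{1-\kappa^2|\eta|^2}\;a+\kappa\,\eta^\sharp(a),$$
where $\eta^\sharp$ is the vector field dual to $\eta$.

As $\kappa\to0$, this map of $S^2$ tends to the identity in $C^1$. For small $\kappa$, its inverse sends $\Omega$ into $Q$ and defines a branch, which is statically stable by (9). Its tilt satisfies $\sin\delta=\kappa|\eta(a)|$. Since $\varepsilon$ is arbitrary,
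$$\limsup_{\kappa\to0^+}\delta^*/\kappa\le1/h(\Omega).$$

In particular $\delta^*\to0$. Since $|D_\delta|\to|D|$ as $\delta\to0$, Statement 1 gives $\liminf\delta^*/\kappa\ge|D|/|\partial D|$ for every $D$. Taking the supremum over $D$ completes the proof. ∎

### F. Proof of Theorem 4

*1) Statement 1.* When $a=n$, the covector $F=\tau\alpha$ vanishes on $\ker\alpha$, so each passive link is in equilibrium. The servomotors can hold $a_4=n$. By (A2), the thrusts $\bar f$ solve (2) for every $n$.

*2) Statement 2.* With the base at rest, the constraint gives $\omega=a\times\dot a$. By axisymmetry, the angular momentum about the pivot is $I\omega$. The drag torque and the constraint reaction are both parallel to $a$. The part of the moment balance perpendicular to $a$ is therefore (6).

The energy $\frac12I|\dot a|^2+w(1-a\cdot n)$ is proper on $TS^2$ and has derivative $-\nu|\dot a|^2$. By LaSalle's principle, every solution tends to one of the two rest points $a=\pm n$. The linearizations there are
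$$I\ddot{\tilde a}+\nu\dot{\tilde a}\pm w\tilde a=0 .$$
So $n$ is exponentially stable. The point $-n$ is hyperbolic, and its stable manifold has dimension two, hence measure zero in $TS^2$.

*3) Statement 3.* The equations of motion are invariant under rotation of each passive link about its axis. They therefore define a smooth system with six inputs and 26 states: the base pose and twist, three pairs $(a_j,\dot a_j)$, and two servo angles. Let $(A,B,C)$ be its linearization, with the base pose as output. Tildes denote perturbations.

Suppose $n\notin\Pi$ and $\operatorname{Re}s\ge0$. We show that the square matrix
$$\begin{pmatrix}sI_{26}-A&-B\\ C&0\end{pmatrix}\tag{14}$$
is injective. A vector in its kernel gives a solution of the linearized equations that is proportional to $e^{st}$ and in which the base does not move.

By (6), $(I_js^2+\nu_js+w_j)\tilde a_j=0$ for $j\le3$. This polynomial has no root with $\operatorname{Re}s\geq0$, so $\tilde a_j=0$. All masses are then at rest to first order, and the perturbation of the total wrench must vanish.

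The force equation is
$$\Big(\sum\tilde f_j\Big)n+\bar f_4\tilde a_4=0,\qquad \tilde a_4\perp n .$$
It gives $\tilde a_4=0$ and $\sum\tilde f_j=0$. Together with the moment equation, this says that $\tilde f$ solves the homogeneous version of (2). By Lemma 1, $\tilde f=0$. Since $n\ne\pm e_s$, the servo angles are local coordinates for $a_4$, so their perturbations and rates vanish too.

Thus (14) is invertible, and $(sI_{26}-A\ \ B)$ has full row rank whenever $\operatorname{Re}s\ge0$. By the Hautus test, $A+BL$ is Hurwitz for some gain $L$. The corresponding linear feedback in local coordinates stabilizes the nonlinear system locally exponentially. The thrusts stay positive near the equilibrium.

Conversely, suppose $n\in\Pi$. Because $n\neq\pm e_s$, the equilibria of Statement 1 form, near the given one, a smooth six-dimensional family with constant thrusts. Lemma 1 gives a further line of equilibria along which only the thrusts vary. The $26\times32$ matrix $(A\ \ B)$ therefore has a kernel of dimension at least seven, and rank at most 25. So $A+BL$ is singular for every $L$. Exponential stability of a smooth system requires a Hurwitz linearization, so no smooth static feedback achieves it. ∎
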